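\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Scaled Experiments for Data-Driven Local Stabilization of\\
Systems with Controllable Linearization: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Persis and Tesi showed that an equilibrium of a nonlinear system with $n$
states and controllable linearization can be locally stabilized from one
noise-free experiment. One takes an input that is persistently exciting of
order $n+1$, multiplies it and the initial state by a sufficiently small
factor, and solves a semidefinite program built from the data. We give a short,
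self-contained proof of this theorem, for the same program and the same
controller. A change of variable reduces it to three strict matrix
inequalities, homogeneous in the data, which hold for the linearized system and
therefore for all sufficiently small factors. The proof does not use continuity
of the optimal value, and it needs the dynamics to be differentiable only at
the equilibrium.
\end{abstract}

\section{Introduction}

For a controllable linear system, one trajectory generated by a persistently
exciting input can stand in for a model \citep{willems}. \citet{formulas} used
this fact to compute feedback gains from data by linear matrix inequalities.
They also stabilized equilibria of nonlinear systems, treating the
linearization error as a disturbance that must be small relative to the data.
Later designs for perturbed data rest on the matrix S-lemma \citep{slemma} or
on Petersen's lemma \citep{petersen,guo}. Nonlinear developments are surveyed
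by \citet{survey} and \citet{martin}.

Whether an experiment meeting the requirements of the nonlinear design exists
was settled by \citet{source}. They observed that an input can be persistently
exciting and arbitrarily small and still produce unusable data. Their main
result (Theorem~5 there, which builds on their Theorem~4) is that scaling down
a \emph{fixed} experiment does succeed, provided that the linearization is
controllable and the input is persistently exciting of order $n+1$, where $n$
is the state dimension. The data then satisfy a rank condition and a
signal-to-noise condition, the design program is feasible, and its solution is
locally stabilizing.

Their proof, the only earlier one we know of, has four parts. The linearization
error is propagated by two inductions. The conditions on the data are derived
from a singular value perturbation theorem and Young's inequality. A feasible
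point is borrowed from the linearized problem. Finally, the optimal value of
the linearized problem is shown to be independent of the scaling, the optimal
value of the nonlinear problem is asserted to converge to it, and a robust
stability theorem of \citet{formulas} is applied. The last two parts need more
justification than they receive, because the program contains an equality
constraint that moves with the data (Example~\ref{ex:sym} below).

This note gives a simpler proof. We write the decision variable as
$Q=SX_0^\top$, where $X_0$ is the matrix of state samples and
$0\preceq S\preceq I$. The equality constraint disappears, and the data enter
through a single homogeneous inequality. One fixed $S$ then serves for the
linearized experiment and for all sufficiently small nonlinear ones. Thus a
single limit, supplied by the chain rule, gives both conditions on the data,
feasibility, and a uniform lower bound on the optimal value. Stability follows
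from an eigenvector estimate. Only textbook facts are used without proof.

The ingredients have precedents. Lemma~\ref{lem:rank} is due to
\citet{willems}, and we reproduce the argument of \citet{green}; see
\citet{berberich}. The representation \eqref{eq:G} of a gain through data is
from \citet{formulas}. The matrix $Q(X_0Q)^{-1}Q^\top$ is used by \citet{lqr}
to measure sensitivity to noise. Replacing it by a free semidefinite variable
is an analogue, on the space of samples, of the covariance formulation of
linear quadratic control \citep{gattami,rotulo,bamieh}. Lemma~\ref{lem:stab} is
a version of Theorem~6 of \citet{formulas}, proved by the classical eigenvector
argument for Lyapunov inequalities. For linear plants and a different program,
\citet{peregudin} transfer a stability margin from exact to perturbed data by a
Lipschitz bound, which is close in spirit to our Corollary~\ref{cor:value}.

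Section~\ref{sec:prelim} describes the design method. Section~\ref{sec:main}
contains the proof and a consequence for the optimal value, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We study the system
\begin{equation}\label{eq:sys}
x(k+1)=f(x(k),u(k)),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R^m,
\end{equation}
near a known equilibrium, which we place at the origin. Throughout, $f$ is
defined near $(0,0)$, vanishes there, and is differentiable at that point:
\[
f(x,u)=Ax+Bu+o(\|x\|+\|u\|).
\]
Every smooth $f$ with $f(0,0)=0$ is of this kind. Norms are Euclidean unless
stated otherwise. If $A+BK$ is Schur, meaning that its eigenvalues lie in the
open unit disc, then $u=Kx$ makes the origin locally exponentially stable.
Indeed, in a norm $|\cdot|$ for which $A+BK$ is a strict contraction, we have
$|f(x,Kx)|\le\rho|x|$ for some $\rho<1$ and all small $x$.

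An \emph{experiment} $(x_0,u_{[0,T-1]})$ consists of an initial state and $T$
input values. With $d(k):=f(x(k),u(k))-Ax(k)-Bu(k)$, its data are
\begin{align*}
U_0&:=\begin{bmatrix}u(0)&\cdots&u(T-1)\end{bmatrix},&
X_0&:=\begin{bmatrix}x(0)&\cdots&x(T-1)\end{bmatrix},\\
D_0&:=\begin{bmatrix}d(0)&\cdots&d(T-1)\end{bmatrix},&
X_1&:=\begin{bmatrix}x(1)&\cdots&x(T)\end{bmatrix}.
\end{align*}
The matrices $U_0,X_0,X_1$ are measured exactly, $D_0$ is unknown, and
\begin{equation}\label{eq:data}
X_1=AX_0+BU_0+D_0 .
\end{equation}
The design method involves two conditions on the data.

\begin{assumption}\label{as:rank}
Both $\begin{bmatrix}U_0\\X_0\end{bmatrix}$ and $X_1$ are of full row rank.
\end{assumption}

\begin{assumption}[with constant $\gamma>0$]\label{as:snr}
$D_0D_0^\top\preceq\gamma X_1X_1^\top$.
\end{assumption}

The controller is obtained from the following semidefinite program in
$Q\in\mathbb R^{T\times n}$ and $\alpha\in\mathbb R$:
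\begin{equation}\label{eq:sdp}
\text{maximize }\alpha\quad\text{subject to}\quad
\begin{bmatrix}X_0Q-\alpha X_1X_1^\top&X_1Q\\Q^\top X_1^\top&X_0Q\end{bmatrix}
\succeq0,\quad
\begin{bmatrix}I&Q\\Q^\top&X_0Q\end{bmatrix}\succeq0 .
\end{equation}
Semidefinite matrices are symmetric, so these constraints include the equality
$X_0Q=(X_0Q)^\top$. A \emph{solution} is a maximizer. The gain associated with
$Q$ is
\begin{equation}\label{eq:K}
K=U_0Q(X_0Q)^{-1}.
\end{equation}

We write $x^l$ for the state of the linearized system
$x^l(k+1)=Ax^l(k)+Bu(k)$ with $x^l(0)=x_0$, and $U_0^l,X_0^l,X_1^l$ for its
data. The input is \emph{persistently exciting of order $n+1$} if the stacked
vectors $(u(k),\dots,u(k+n))$, $0\le k\le T-n-1$, span $\mathbb R^{m(n+1)}$.
The next fact is standard, and its proof is included for completeness.

\begin{lemma}[\citealp{willems}]\label{lem:rank}
If $(A,B)$ is controllable and the input is persistently exciting of order
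$n+1$, then $U_0^l,X_0^l,X_1^l$ satisfy Assumption~\ref{as:rank}.
\end{lemma}

\begin{proof}
Let $\eta U_0^l+\xi X_0^l=0$ for row vectors $\eta,\xi$. Put $h_0=\eta$ and
$h_i=\xi A^{i-1}B$ for $i\ge1$. For $0\le k\le T-n-1$ and $0\le j\le n$,
\[
0=\eta u(k+j)+\xi x^l(k+j)=\xi A^jx^l(k)+\sum_{i=0}^jh_{j-i}u(k+i).
\]
Multiply by the coefficient $c_j$ of $z^j$ in $\det(zI-A)$ and sum over $j$.
The state drops out by the Cayley--Hamilton theorem, so persistency of
excitation gives $\sum_{j=i}^nc_jh_{j-i}=0$ for $0\le i\le n$. Since $c_n=1$,
taking $i=n,n-1,\dots,0$ yields $h_0=\dots=h_n=0$. Hence $\eta=0$, and $\xi=0$
by controllability. Controllability also gives
$\operatorname{rank}[B\;\,A]=n$, so
$X_1^l=[B\;\,A]\left[\begin{smallmatrix}U_0^l\\X_0^l\end{smallmatrix}\right]$
is a product of matrices of full row rank.
\end{proof}

\section{Main results}\label{sec:main}

Fix an experiment $(x_0,u_{[0,T-1]})$. A tilde marks the state and the data of
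\eqref{eq:sys} in the \emph{scaled experiment}
$(\varepsilon x_0,\varepsilon u_{[0,T-1]})$. The superscript $l$ always refers
to the unscaled experiment on the linearized system. We proceed in three steps:
\begin{enumerate}
\item we rewrite \eqref{eq:sdp} without its equality constraint, and derive a
stability test;
\item we prove the scaling theorem;
\item we examine how fast the optimal value settles as $\varepsilon\to0$. This
step is not needed for the theorem.
\end{enumerate}

\subsection{Removing the symmetry constraint}

One would like to choose $Q$ for the linearized data and keep it for small
$\varepsilon$, as is done in part (ii) of the proof of
\citet[Theorem~5]{source}. The symmetry of $X_0Q$ can rule this out.

\begin{example}\label{ex:sym}
Let $f(x,u)=(x_2,\;x_2^2+u)$, $x_0=0$ and $u_{[0,4]}=(0,0,1,0,0)$. The
linearization is controllable, the input is persistently exciting of order $3$,
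and
\[
X_0^l=\begin{bmatrix}0&0&0&0&1\\0&0&0&1&0\end{bmatrix},\qquad
\tilde X_0=\varepsilon\begin{bmatrix}1&0\\\varepsilon&1\end{bmatrix}X_0^l .
\]
If $P=X_0^lQ\succ0$, the off-diagonal entries of $\tilde X_0Q$ differ by
$\varepsilon^2P_{11}$. So for every $\varepsilon>0$, neither $Q$ nor any
nonzero multiple of it is feasible for the nonlinear data.
\end{example}

What can be kept fixed is a symmetric matrix $S\in\mathbb R^{T\times T}$ with
$Q=SX_0^\top$, because $X_0SX_0^\top$ is symmetric whatever the data are. The
next two lemmas apply to the data of any experiment.

\begin{lemma}\label{lem:S}
Let $X_1$ have full row rank and let $\alpha>0$. Then $(Q,\alpha)$ is feasible
for \eqref{eq:sdp} if and only if $Q=SX_0^\top$ for some $S$ with
\begin{equation}\label{eq:S}
0\preceq S\preceq I,\qquad X_1(S+\alpha I)X_1^\top\preceq X_0SX_0^\top .
\end{equation}
In that case $X_0Q\succ0$.
\end{lemma}

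\begin{proof}
Either condition makes $P:=X_0Q$ symmetric, with
$P\succeq\alpha X_1X_1^\top\succ0$. Put $M:=QP^{-1}Q^\top\succeq0$. By Schur
complements, the constraints in \eqref{eq:sdp} are equivalent to
\begin{equation}\label{eq:M}
M\preceq I,\qquad X_1(M+\alpha I)X_1^\top\preceq P .
\end{equation}
If \eqref{eq:M} holds, take $S=M$, noting that $MX_0^\top=Q$ and
$X_0MX_0^\top=P$. Conversely, let $Q=SX_0^\top$ with $S$ as in \eqref{eq:S}.
Then $P=X_0SX_0^\top$ and
\[
S-M=(I-QP^{-1}X_0)\,S\,(I-QP^{-1}X_0)^\top\succeq0,
\]
so \eqref{eq:S} implies \eqref{eq:M}.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $X_1$ have full row rank and let Assumption~\ref{as:snr} hold with constant
$\gamma$. If $(Q,\alpha)$ is feasible for \eqref{eq:sdp} and
$\alpha>\gamma+2\sqrt\gamma$, then the gain \eqref{eq:K} makes $A+BK$ Schur.
\end{lemma}

\begin{proof}
With $P$ and $M$ as above, let $H:=QP^{-1/2}$. Then $HH^\top=M\preceq I$, and
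multiplying \eqref{eq:data} on the right by $H$ gives
\[
(A+BK)P^{1/2}=X_1H-D_0H .
\]
Let $w(A+BK)=\lambda w$ for a complex row vector $w\ne0$, and put
$a:=\|wX_1H\|$ and $b:=\|wX_1\|>0$. We have $a\le b$ and
$\|wD_0H\|\le\|wD_0\|\le\sqrt\gamma\,b$, while \eqref{eq:M} gives
$a^2+\alpha b^2\le\|wP^{1/2}\|^2$. Therefore
\[
|\lambda|^2(a^2+\alpha b^2)\le\|\lambda wP^{1/2}\|^2
\le(a+\sqrt\gamma\,b)^2\le a^2+(\gamma+2\sqrt\gamma)\,b^2<a^2+\alpha b^2,
\]
and $|\lambda|<1$.
\end{proof}

\subsection{Scaling the experiment yields a stabilizing controller}

We can now prove Theorems~4 and~5 of \citet{source}, which we state together.
The inequality in (iv) is the stability test used in that paper.

\begin{theorem}\label{thm:main}
Let $f$ vanish and be differentiable at the origin, with $(A,B)$ controllable.
Let $x_0\in\mathbb R^n$, and let $u_{[0,T-1]}$ be persistently exciting of
order $n+1$. There is $\alpha_0>0$ with the following property. For every
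$\gamma>0$ there is $\overline\varepsilon>0$ such that, for the data of the
scaled experiment with any $\varepsilon\in(0,\overline\varepsilon)$:
\begin{enumerate}
\item[(i)] Assumption~\ref{as:rank} holds, and Assumption~\ref{as:snr} holds
with constant $\gamma$;
\item[(ii)] the program \eqref{eq:sdp} is feasible, and its maximum is attained
and is at least $\alpha_0$;
\item[(iii)] for every feasible $(Q,\alpha)$ with $\alpha\ge\alpha_0$, and so
for every solution, the gain \eqref{eq:K} is well defined and makes the origin
of \eqref{eq:sys} locally exponentially stable;
\item[(iv)] for every such $(Q,\alpha)$, Assumption~\ref{as:snr} holds with a
constant less than $\alpha^2/(4+2\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The linearized data.} By controllability, choose $K_0$ such that
$F:=A+BK_0$ is Schur, and then $P_0\succ0$ with $FP_0F^\top\prec P_0$. By
Lemma~\ref{lem:rank} there is a matrix $G$ with
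\begin{equation}\label{eq:G}
U_0^lG=K_0,\qquad X_0^lG=I,\qquad\text{and hence}\qquad X_1^lG=F .
\end{equation}
Let $S_0:=GP_0G^\top\succeq0$, with $P_0$ scaled so that $S_0\preceq I$, and
choose $\alpha_0>0$ such that
\[
X_1^l(S_0+\alpha_0I)(X_1^l)^\top
=FP_0F^\top+\alpha_0X_1^l(X_1^l)^\top
\prec P_0=X_0^lS_0(X_0^l)^\top .
\]
Decreasing $\gamma$ only strengthens the claim, so assume that
$\gamma+2\sqrt\gamma<\alpha_0$ and $\gamma<\alpha_0^2/(4+2\alpha_0)$. By
Lemma~\ref{lem:rank} and the choice of $\alpha_0$, the three strict
inequalities
\begin{equation}\label{eq:open}
\begin{bmatrix}U_0\\X_0\end{bmatrix}
\begin{bmatrix}U_0\\X_0\end{bmatrix}^\top\succ0,\qquad
D_0D_0^\top\prec\gamma X_1X_1^\top,\qquad
X_1(S_0+\alpha_0I)X_1^\top\prec X_0S_0X_0^\top
\end{equation}
hold at $(U_0,X_0,X_1,D_0)=(U_0^l,X_0^l,X_1^l,0)$.

\smallskip
\emph{The limit.} We have $\tilde x(0)=\varepsilon x_0$ and
$\tilde x(k+1)=f(\tilde x(k),\varepsilon u(k))$. By the chain rule, applied at
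each step, the functions $\varepsilon\mapsto\tilde x(k)$, $0\le k\le T$, are
defined near $0$, vanish at $0$, and have derivatives at $0$ that obey the
linearized recursion. That is, $\tilde x(k)/\varepsilon\to x^l(k)$. Using
\eqref{eq:data} for the last component, we get
\begin{equation}\label{eq:limit}
\varepsilon^{-1}(\tilde U_0,\tilde X_0,\tilde X_1,\tilde D_0)\longrightarrow
(U_0^l,X_0^l,X_1^l,0)\qquad\text{as }\varepsilon\to0 .
\end{equation}
The inequalities \eqref{eq:open} are strict and their sides are always
symmetric, so they hold for the left-hand side of \eqref{eq:limit} for all
$\varepsilon$ in some interval $(0,\overline\varepsilon)$. They are homogeneous
of degree two, so they also hold for
$(\tilde U_0,\tilde X_0,\tilde X_1,\tilde D_0)$.

\smallskip
\emph{Conclusion.} The first two inequalities in \eqref{eq:open} give (i),
since the second forces $\tilde X_1\tilde X_1^\top\succ0$. By the third,
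$(S_0,\alpha_0)$ belongs to the set of pairs $(S,\alpha)$ that satisfy
\eqref{eq:S} and $\alpha\ge\alpha_0$. This set is closed, and it is bounded
because \eqref{eq:S} implies
$\alpha\tilde X_1\tilde X_1^\top\preceq\tilde X_0\tilde X_0^\top$. Thus
$\alpha$ attains a maximum on it, and Lemma~\ref{lem:S} gives (ii).
Lemma~\ref{lem:stab} gives (iii). Finally, (iv) holds because
$\alpha^2/(4+2\alpha)$ is increasing for $\alpha>0$.
\end{proof}

\subsection{Practical considerations}

The threshold $\overline\varepsilon$ depends on the unknown $f$.
\citet[Section~3.3]{source} therefore suggest repeating the experiment at
decreasing scales and watching the optimal value $\alpha(\varepsilon)$ of
\eqref{eq:sdp} approach the optimal value $\overline\alpha$ for the linearized
data. Our proof did not use this convergence, but it follows readily from
Lemma~\ref{lem:S}.

\begin{corollary}\label{cor:value}
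Under the hypotheses of Theorem~\ref{thm:main},
$\alpha(\varepsilon)\to\overline\alpha>0$ as $\varepsilon\to0$. If moreover $f$
is twice continuously differentiable near the origin, then
$\alpha(\varepsilon)-\overline\alpha=O(\varepsilon)$.
\end{corollary}

\begin{proof}
The linearized data satisfy \eqref{eq:open}, and so do the scaled data for
small $\varepsilon$. In both cases Lemma~\ref{lem:S} shows that the optimal
value is at least $\alpha_0$ and equals
\begin{equation}\label{eq:value}
v(X_0,X_1):=\max_{0\preceq S\preceq I}\ \min_{\|w\|=1}\
\frac{w\,(X_0SX_0^\top-X_1SX_1^\top)\,w^\top}{\|wX_1\|^2},
\end{equation}
where $w$ ranges over real row vectors. On a small closed ball around
$(X_0^l,X_1^l)$ the denominator is bounded away from zero, so the quotient is
Lipschitz in $(X_0,X_1)$, uniformly in $S$ and $w$. Hence $v$ is Lipschitz on
this ball. By homogeneity,
$\alpha(\varepsilon)=v(\tilde X_0/\varepsilon,\tilde X_1/\varepsilon)$, and
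convergence follows from \eqref{eq:limit}. If $f$ is twice continuously
differentiable, so is $\varepsilon\mapsto\tilde x(k)$, and the error in
\eqref{eq:limit} is $O(\varepsilon)$.
\end{proof}

\citet{source} describe the convergence as faster than linear. This can happen
for particular systems, but $O(\varepsilon)$ cannot be replaced by
$o(\varepsilon)$ in general, as the scalar system from their paper shows.

\begin{example}
Let $f(x,u)=x^2+u$, $x_0=0$ and $u_{[0,2]}=(1,1,0)$. The input is persistently
exciting of order $2$, and
\[
p:=\tilde X_0/\varepsilon=\begin{bmatrix}0&1&1+\varepsilon\end{bmatrix},\qquad
q:=\tilde X_1/\varepsilon
=\begin{bmatrix}1&1+\varepsilon&\varepsilon(1+\varepsilon)^2\end{bmatrix}.
\]
The numerator in \eqref{eq:value} is $\operatorname{trace}(SN)$ with
$N=p^\top p-q^\top q$. Its maximum over $0\preceq S\preceq I$ is the sum of the
positive eigenvalues of $N$. The two nonzero eigenvalues of $N$ have sum
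$\|p\|^2-\|q\|^2=O(\varepsilon^2)$ and product
$(pq^\top)^2-\|p\|^2\|q\|^2=-3-4\varepsilon+O(\varepsilon^2)$. Since
$\|q\|^2=2+2\varepsilon+O(\varepsilon^2)$,
\[
\alpha(\varepsilon)=\frac{\sqrt{3+4\varepsilon}}{2+2\varepsilon}
+O(\varepsilon^2)
=\frac{\sqrt3}{2}\Bigl(1-\frac\varepsilon3\Bigr)+O(\varepsilon^2).
\]
\end{example}

\section{Conclusions}\label{sec:concl}

In the variable $S$, the design of De Persis and Tesi succeeds whenever the
data lie in the open cone \eqref{eq:open}. If the linearization is controllable
and the input is persistently exciting of order $n+1$, the linearized data lie
in such a cone. The data of the scaled experiments trace a curve that leaves
the origin in the direction of the linearized data, so they lie in the cone for
all small $\varepsilon>0$.

Like the original theorem, the result is local and concerns exact measurements.
It gives no value of $\overline\varepsilon$ that can be computed without
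information on $f$, and watching $\alpha(\varepsilon)$ settle over finitely
many experiments remains a heuristic. Measurement noise, whose relative size
grows as the experiment shrinks, is not treated here.

\end{document}
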